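# Error rate limits of linear precoding for fixed MIMO receivers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost in bit error rate (BER) when a linear precoder for fixed multiple input multiple output (MIMO) receivers is chosen to maximize the worst signal to interference plus noise ratio (SINR). We consider $K$ uncoded BPSK or QPSK streams with Gaussian noise, sign decisions and a total power constraint, and we measure the exact BER of the worst stream. We bound the BER of every linear precoder from below in terms of the max-min SINR. At high power this gives two sharp answers. In channels of rank $K$, the SINR design loses at most a factor $K$ in power. In rank deficient channels, its error floor is at most $(16\mathcal E)^{1/(2\ln2)}$, where $\mathcal E$ is the optimal floor. Neither $K$ nor $2\ln2$ can be improved. We also show that the lowest floor over all channels of rank $r<K$ is $2^{-r/(K-r)}$ to within a factor of 16. Finally, adding an $\ell_1$ term to the usual conic program gives a precoder that meets the $2\ln2$ guarantee in every channel and at every power. The proofs rest on a new lower bound for the tails of weighted sums of random signs.

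## 1 INTRODUCTION

A base station that knows its channels can do most of the work of separating its users. It applies a linear precoder to the symbols, and each handset keeps a simple fixed receiver. The standard design maximizes the worst SINR under a power constraint, or minimizes the power under SINR constraints [1–3]. Wiesel, Eldar and Shamai [1] solved both problems by conic optimization. They motivated the SINR criterion by its close relation to the BER.

In this paper we ask how close that relation is. One direction is classical: an SINR of $\gamma$ guarantees a BER of at most $e^{-\gamma/2}$. For a given precoder there is no converse. Binary interference is bounded, so a stream with one slightly weaker interferer has an SINR near one and yet makes almost no errors at high power. It is therefore conceivable that some precoder has a tiny BER in a channel where no precoder has a good SINR. For example, $K$ streams in a channel of rank $r<K$ cannot all have an SINR above $r/(K-r)$ [1, Lemma 1], [4, 5]. This ceiling alone gives no lower bound on the BER.

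Earlier work on the BER of linear systems takes three main forms. For receivers that process all outputs jointly, minimum BER designs are known under zero forcing [6], or when the BER is modeled as a function of the SINR [7]. The exact BER has been minimized numerically, for detectors [8] and for precoders [9], and [9] reports gains of several dB over classical precoders. Finally, particular linear schemes have been analyzed. Examples are the accuracy of the Gaussian approximation for the minimum mean squared error (MMSE) detector [10, 11] and the error floors of matched filter and regularized precoders [12]. We know of no earlier result that bounds the BER of all linear precoders by the max-min SINR, or that determines the best error floor at a given rank.

Throughout, we assume uncoded BPSK or QPSK, Gaussian noise and sign decisions, and we consider the worst stream. Our first contribution is the BER counterpart of the SINR ceiling. Every linear system of rank $r<K$ has a stream with BER at least $2^{-r/(K-r)-4}$, and a suitable channel comes within a factor of 16 of this value.

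Our main contribution is a converse to the SINR criterion that holds in every channel and at every power. It uses the dual variables of [1] to construct interference patterns that no precoder can protect against simultaneously. At high power it yields the exact worst case loss of the SINR design. In full rank channels the loss is a factor $K$ in power. In rank deficient channels it is a factor $2\ln2$, or 1.42 dB, in the exponent of the floor, up to an additive constant.

We also show how to avoid the factor $K$. Splitting the interference into a part bounded by its peak and a part bounded by its power is due to Saltzberg [13], and the resulting conic constraint is that of Ben-Tal and Nemirovski [14]. We prove that the precoder designed with this constraint meets the $2\ln2$ guarantee against the global BER optimum at the same power.

These results need a lower bound on the tail of a weighted sum of signs at an exactly prescribed threshold. Montgomery-Smith's bound [15] loses a constant factor in the threshold, and large deviation estimates such as [16] lose lower order terms in the exponent. Sharp bounds are known for thresholds up to one standard deviation [17, 18]. Dvořák and Klein [17] eliminate the largest weight recursively and evaluate the recursion by computer. We use the same elimination step, and find a closed form bound that it preserves at all thresholds.

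Section 2 sets up the problem and Section 3 states the tail bound. Section 4 contains the main results. Section 5 treats three special classes of channels, and Section 6 gives numbers for overloaded multiuser systems.

Boldface letters denote vectors and matrices. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $(\cdot)^\dagger$ for the pseudoinverse, $\mathbf e_i$ for a coordinate vector and $\mathbf 1$ for the all ones vector. The vector $\boldsymbol\beta$ has independent uniform $\pm1$ entries, $g$ is an independent standard normal variable, and $Q(t)=\Pr[g>t]$.

## 2 PROBLEM FORMULATION

As in [1], the outputs of the $K$ fixed receivers are

$$\mathbf y=\mathbf{HTb}+\mathbf w,\tag{1}$$

where $\mathbf T$ is the precoder, $\mathbf b$ holds independent uniform symbols, and $\mathbf w$ is zero mean Gaussian noise independent of $\mathbf b$. Unless stated otherwise, every result holds in both of the following settings.

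- **Real setting.** All quantities are real, $b_i=\pm1$, and the decision is the sign of $y_i$.
- **Complex setting.** The noise is circular, $b_i=(\pm1\pm\sqrt{-1})/\sqrt2$, and the decisions are the signs of $\mathrm{Re}\,y_i$ and $\mathrm{Im}\,y_i$. By symmetry the two bits have the same error probability.

The model of [1] also has a fixed transmitter, with $\mathbf H=\mathbf H_{\rm RxCh}\mathbf H_{\rm Tx}$ and power $\|\mathbf H_{\rm Tx}\mathbf T\|_F^2$. We express $\mathbf H_{\rm Tx}\mathbf T$ in an orthonormal basis of the range of $\mathbf H_{\rm Tx}$, and divide each output by its noise standard deviation. Without loss of generality, then, the power is $\|\mathbf T\|_F^2$ and each $w_i$ has unit variance. We assume that $\mathbf H$ has no zero row.

The two designs to be compared are

$$\mathcal S(P)=\max_{\|\mathbf T\|_F^2\le P}\ \min_i\ \frac{|[\mathbf{HT}]_{i,i}|^2}{\sum_{j\ne i}|[\mathbf{HT}]_{i,j}|^2+1},\qquad \mathcal E(P)=\min_{\|\mathbf T\|_F^2\le P}\ \max_i\ \mathrm{BER}_i.\tag{2}$$

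The *error floor* of the channel is $\mathcal E(\infty)=\lim_{P\to\infty}\mathcal E(P)$.

Let $c_i=\mathrm{Re}[\mathbf{HT}]_{i,i}$. Let the real vector $\mathbf a_i$ list $\mathrm{Re}[\mathbf{HT}]_{i,j}$ for $j\ne i$ and, in the complex setting, also $-\mathrm{Im}[\mathbf{HT}]_{i,j}$ for all $j$. By symmetry of the symbols and the noise,

$$\mathrm{BER}_i=\Pr[\mathbf a_i^T\boldsymbol\beta+g>c_i].\tag{3}$$

If $[\mathbf{HT}]_{i,i}>0$, then the SINR of stream $i$ is $c_i^2/(\|\mathbf a_i\|^2+1)$.

For $\boldsymbol\Lambda=\mathrm{diag}\{\lambda_i\}$ with $\lambda_i>0$, define

$$\mathbf Z=(\mathbf I+\boldsymbol\Lambda^{1/2}\mathbf{HH}^H\boldsymbol\Lambda^{1/2})^{-1}.\tag{4}$$

By the matrix inversion lemma, the solution of the SINR problem can be stated as follows.

**Lemma 1** ([1, Theorems 1 and 3]). *Suppose that $[\mathbf Z]_{i,i}=1/(1+\gamma)$ for all $i$. Then $\mathcal S(\sum_i\lambda_i)=\gamma$. The optimal precoder is $(\mathbf I+\mathbf H^H\boldsymbol\Lambda\mathbf H)^{-1}\mathbf H^H$ times a positive diagonal matrix, and it gives every stream the SINR $\gamma$.*

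Such $\lambda_i$ exist with any prescribed sum $P>0$. To see this, put $f_i=1/[\mathbf H(\mathbf I+\mathbf H^H\boldsymbol\Lambda\mathbf H)^{-1}\mathbf H^H]_{i,i}>0$. By Brouwer's theorem, the map $\lambda_i\mapsto Pf_i/\sum_jf_j$ has a fixed point on the simplex. There $1-[\mathbf Z]_{i,i}=\lambda_i/f_i$ is positive and independent of $i$.

We call the precoder of Lemma 1 the *SINR precoder*, and denote its worst BER by $\mathcal E_S(P)$. The Chernoff bound

$$\Pr\Big[\mathbf a^T\boldsymbol\beta+g>t\sqrt{\|\mathbf a\|^2+1}\Big]\le e^{-t^2/2},\qquad t\ge0,\tag{5}$$

gives

$$\mathcal E(P)\le\mathcal E_S(P)\le e^{-\mathcal S(P)/2}.\tag{6}$$

We seek inequalities in the opposite direction.

## 3 TAILS OF BINARY INTERFERENCE

For $s\ge0$, let $\kappa(s)$ be the solution $k\ge2$ of $(k-2)^2/k=s$. This function is increasing, and

$$\kappa(s)=\frac{(\sqrt s+\sqrt{s+8})^2}{4}=s+4-\frac4{\kappa(s)}<s+4.\tag{7}$$

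**Lemma 2.** *For all $\mathbf a,\mathbf v\in\mathbb R^n$ with $\|\mathbf v\|_\infty\le1$,*

$$\Pr[\mathbf a^T\boldsymbol\beta\ge\mathbf a^T\mathbf v]\ \ge\ 2^{-\kappa(\|\mathbf v\|^2)}\ >\ \tfrac1{16}\,2^{-\|\mathbf v\|^2}.\tag{8}$$

The proof is in Appendix A. The bound is tight at every integer value $k\ge2$ of $\kappa$. Take $n=k$, $\mathbf a=\mathbf 1$ and $\mathbf v=(1-2/k+\epsilon)\mathbf 1$. The probability is then $2^{-k}$, while $\kappa(\|\mathbf v\|^2)\to k$ as $\epsilon\downarrow0$. In particular, the base 2 and the constant $1/16$ are optimal.

Lemma 2 contains [17, Theorem 1.2]. If $\|\mathbf a\|=1$ and $\mathbf a$ has at least two nonzero entries, then $\mathbf v=(1+\epsilon)\mathbf a$ and $\kappa(1)=4$ give $\Pr[\mathbf a^T\boldsymbol\beta>1]\ge1/16$.

We apply the lemma through test inputs. Let $\mathbf x$ be a vector, real in the real setting, whose $i$th entry is 1. List its remaining real and imaginary parts in the order used for $\mathbf a_i$, and let $\mathbf v$ be the negative of this list. Then

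$$\mathrm{Re}[\mathbf{HTx}]_i=c_i-\mathbf a_i^T\mathbf v,\qquad\|\mathbf v\|^2=\|\mathbf x\|^2-1.\tag{9}$$

**Lemma 3.** *Let $s,z\ge0$. Suppose that $[\mathbf x]_i=1$, $\|\mathbf x\|_\infty\le1$, $\|\mathbf x\|^2\le1+s$ and $\mathrm{Re}[\mathbf{HTx}]_i\le z$. Then*

$$\mathrm{BER}_i\ge\max\big\{2^{-\kappa(s+z^2)},\ 2^{-\kappa(s)}Q(z)\big\}.$$

*Proof.* By (3) and (9),

$$\mathrm{BER}_i\ge\Pr[\mathbf a_i^T\boldsymbol\beta+g>\mathbf a_i^T\mathbf v+z].\tag{10}$$

This event contains the intersection of the independent events $\mathbf a_i^T\boldsymbol\beta\ge\mathbf a_i^T\mathbf v$ and $g>z$, which gives the second bound. For the first, take $n\ge z^2$. Append $n$ entries $1/\sqrt n$ to $\mathbf a_i$ and $n$ entries $z/\sqrt n$ to $\mathbf v$, and apply Lemma 2. As $n\to\infty$, the probability in (8) tends to that in (10) by the central limit theorem. □

## 4 BER OPTIMIZATION

We first bound $\mathcal E$ using only the rank of the channel. We then relate it to $\mathcal S$, show that the relation is tight, and give a conic approximation.

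### 4.1 ERROR FLOOR

For $k\ge2$, let $\mathbf B_k$ be the $k\times k$ matrix with ones on the diagonal and $-1/(k-1)$ elsewhere. It has rank $k-1$, and it is used in [1, (26)] to attain the SINR ceiling.

**Theorem 1.** *Let $\mathbf H$ have rank $r<K$, and put $\gamma_r=r/(K-r)$. For any precoder of any power, the error rates in increasing order satisfy*

$$\mathrm{BER}_{(r+j)}\ge2^{-\kappa(r/j)},\qquad j=1,\dots,K-r.\tag{11}$$

*In particular, $\mathcal E(\infty)\ge2^{-\gamma_r-4}$. Conversely, for every $1\le r<K$ there is a real channel of rank $r$ with $\mathcal E(\infty)\le2^{-\lfloor\gamma_r\rfloor-1}<2^{-\gamma_r}$.*

*Proof.* Take the principal submatrix of $\mathbf{HT}$ on the $r+j$ best streams, and let $\mathbf R$ be the orthogonal projection onto its null space. Since $\mathrm{Tr}\,\mathbf R\ge j$, the largest diagonal entry $[\mathbf R]_{i,i}$ is at least $j/(r+j)$.

Let $\mathbf x=\mathbf{Re}_i/[\mathbf R]_{i,i}$, padded with zeros. No entry of a positive semidefinite matrix exceeds its largest diagonal entry in modulus, so $\|\mathbf x\|_\infty=1$. Also $\|\mathbf x\|^2=1/[\mathbf R]_{i,i}\le1+r/j$ and $[\mathbf{HTx}]_i=0$. Lemma 3 with $z=0$ gives (11).

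The converse is trivial if $\gamma_r<1$, because $\mathbf T=\mathbf 0$ has BER $1/2$. Otherwise, split the streams into $K-r$ groups, each of size at least $\lfloor K/(K-r)\rfloor=\lfloor\gamma_r\rfloor+1$. Let $\mathbf H$ be block diagonal, with a block $\mathbf B_k$ for each group of size $k$, and let $\mathbf T$ be a positive multiple of $\mathbf I$. A noiseless output has the correct sign unless all $k$ bits that contribute to it agree, in which case it is zero. As the power grows, its BER therefore tends to $\frac12\cdot2^{-(k-1)}=2^{-k}$. □

The proof of (11) uses only the rank of the end to end matrix. The bound thus remains valid when the signatures, the powers and the linear receivers are optimized together with the precoder.

### 4.2 CONNECTION WITH SINR OPTIMIZATION

The test input above depends on the precoder. To account for the channel and the power, we use $K$ test inputs that depend on the channel alone, and show that every precoder fails at least one of them.

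**Lemma 4.** *Let $\lambda_i>0$ be arbitrary, let $\mathbf Z$ be as in (4), and put $\mathbf x_i=\mathbf{Ze}_i/[\mathbf Z]_{i,i}$. For every precoder of power at most $P$ there is an $i$ with*

$$\mathrm{Re}[\mathbf{HTx}_i]_i\le\frac{\sqrt{P\,\mathrm{Tr}(\mathbf Z-\mathbf Z^2)}}{\sum_j\sqrt{\lambda_j}\,[\mathbf Z]_{j,j}}.\tag{12}$$

*Proof.* By the Cauchy–Schwarz inequality,

$$\sum_i\sqrt{\lambda_i}\,[\mathbf Z]_{i,i}\,\mathrm{Re}[\mathbf{HTx}_i]_i=\mathrm{Re}\,\mathrm{Tr}(\mathbf Z\boldsymbol\Lambda^{1/2}\mathbf{HT})\le\|\mathbf Z\boldsymbol\Lambda^{1/2}\mathbf H\|_F\sqrt P.$$

By (4), $\|\mathbf Z\boldsymbol\Lambda^{1/2}\mathbf H\|_F^2=\mathrm{Tr}\big(\mathbf Z(\mathbf Z^{-1}-\mathbf I)\mathbf Z\big)=\mathrm{Tr}(\mathbf Z-\mathbf Z^2)$. The smallest term of a weighted average is at most the average. □

With the dual variables of the SINR problem, $\mathbf Z$ has a constant diagonal. All the test inputs then satisfy the amplitude condition of Lemma 3.

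**Theorem 2.** *Let $\mathbf H$ be any channel and let $P,P'>0$. Put $\gamma=\mathcal S(P')$ and $z=\sqrt{K\gamma P/P'}$. Then*

$$\mathcal E(P)\ge\max\big\{2^{-\kappa(\gamma+z^2)},\ 2^{-\kappa(\gamma)}Q(z)\big\}.\tag{13}$$

*Consequently, for every $\delta>0$,*

$$\mathcal E_S(KP/\delta)\le\big(16\,\mathcal E(P)\big)^{1/((1+\delta)\,2\ln2)}.\tag{14}$$

*Proof.* Choose $\lambda_i$ as in Lemma 1 with $\sum_i\lambda_i=P'$, so that every $[\mathbf Z]_{i,i}$ equals $m=1/(1+\gamma)$. Since $\mathbf Z\succeq0$, we have $\|\mathbf x_i\|_\infty=1$. Since $\mathbf Z^2\preceq\mathbf Z$, we have $\|\mathbf x_i\|^2\le1/m=1+\gamma$. Moreover,

$$\mathrm{Tr}(\mathbf Z-\mathbf Z^2)\le K(m-m^2)=Km^2\gamma,\qquad\sum_j\sqrt{\lambda_j}\,[\mathbf Z]_{j,j}\ge m\sqrt{P'}.$$

The right side of (12) is therefore at most $z$, and Lemma 3 gives (13).

For $P'=KP/\delta$, (13) and (7) give $16\,\mathcal E(P)\ge2^{-(1+\delta)\gamma}$. Together with (6), this is (14). □

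### 4.3 EXACT LOSS AT HIGH POWER

We compare the error exponents of the two designs through

$$\rho(\mathbf H)=\limsup_{P\to\infty}\frac{\ln\mathcal E(P)}{\ln\mathcal E_S(P)}.$$

**Theorem 3.**

*(a) If $\mathbf H$ has rank $K$, then $-2\ln\mathcal E_S(P)\sim P/\|\mathbf H^\dagger\|_F^2$ as $P\to\infty$. The supremum of $\rho(\mathbf H)$ over these channels is exactly $K$.*

*(b) If $\mathbf H$ has rank less than $K$ and $\gamma_\infty=\lim_{P\to\infty}\mathcal S(P)$, then*

$$2^{-\kappa(\gamma_\infty)}\le\mathcal E(\infty)\le\limsup_{P\to\infty}\mathcal E_S(P)\le e^{-\gamma_\infty/2}\le\big(16\,\mathcal E(\infty)\big)^{1/(2\ln2)}.\tag{15}$$

*There is a sequence of rank deficient channels with $\mathcal E(\infty)\to0$ and $\rho(\mathbf H)\to2\ln2$.*

In (a) the exponent is asymptotically linear in $P$, so $\rho(\mathbf H)$ is also the loss in power.

*Proof.* (a) Put $\eta=1/\|\mathbf H^\dagger\|_F^2$. Zero forcing gives $\mathcal S(P)\ge\eta P$. For the SINR precoder, write $\mathbf{HT}=\mathrm{diag}\{c_i\}(\mathbf I+\mathbf E)$ and $\gamma=\mathcal S(P)$. The SINR constraints give $c_i^2\ge\gamma$ and $\|\mathbf E\|_F^2\le K/\gamma$. For $\gamma>K$ it follows that

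$$\sqrt P\ge\|\mathbf H^\dagger\mathbf{HT}\|_F\ge\eta^{-1/2}\big(1-\sqrt{K/\gamma}\big)\min_ic_i.$$

Hence $\mathcal S(P)$ and $\min_ic_i^2$ are both asymptotic to $\eta P$. By (3), $\mathrm{BER}_i\ge\frac12Q(c_i)$. With (6), this shows that $-2\ln\mathcal E_S(P)\sim\eta P$.

For fixed $P'$, the second bound in (13) gives

$$\limsup_{P\to\infty}\frac{-2\ln\mathcal E(P)}{P}\le\frac{K\,\mathcal S(P')}{P'}.$$

Letting $P'\to\infty$ yields $\rho(\mathbf H)\le K$.

For tightness, let the first row of $\mathbf H$ be $(\epsilon,1,\dots,1)$, and let row $j$ be $\mathbf e_j^T/\epsilon$ for $j\ge2$. Then $[\mathbf H^{-1}]_{1,1}=1/\epsilon$, so $\eta\le\epsilon^2$. Define $\mathbf T_0$ by

$$\mathbf T_0\mathbf e_1=\tfrac1K(\epsilon^{-1},1,\dots,1)^T,\qquad\mathbf T_0\mathbf e_j=\big(\tfrac1K+\epsilon\big)(\mathbf e_j-\epsilon^{-1}\mathbf e_1),\quad j\ge2.$$

With $L=1/(K\epsilon)$, the noiseless outputs are $b_1$ and $(1+L)b_j+Lb_1$ for $j\ge2$. Thus $c_i-\|\mathbf a_i\|_1=1$ for every stream. Scaling $\mathbf T_0$ to power $P$ gives $\mathcal E(P)\le Q(\sqrt P/\|\mathbf T_0\|_F)$, and hence $\rho(\mathbf H)\ge1/(\epsilon^2\|\mathbf T_0\|_F^2)$. Finally, $\epsilon^2\|\mathbf T_0\|_F^2\to1/K$ as $\epsilon\to0$.

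(b) The limit $\gamma_\infty$ is finite by the SINR ceiling. Letting $P'\to\infty$ in (13) makes $z\to0$ and gives the first inequality in (15). The others follow from it together with (6) and (7).

For tightness, let $\mathbf H$ be block diagonal with blocks $\mathbf B_k$ and $1$. As in Theorem 1, $\mathcal E(\infty)\le2^{-k}$. The SINR ceiling for the first $k$ streams gives $\mathcal S(P)\le k-1$. By Lemma 1, the SINR precoder is block diagonal and gives the last stream the SINR $\mathcal S(P)$. That stream sees only noise, so $\mathcal E_S(P)\ge Q(\sqrt{k-1})$. Therefore

$$\rho(\mathbf H)\ge\frac{k\ln2}{-\ln Q(\sqrt{k-1})}\longrightarrow2\ln2\qquad(k\to\infty).$$

The matching upper limit follows from (15). □

The two examples show different weaknesses of the SINR criterion. In the first, it spends most of the power on cancelling interference that causes no errors by itself. In the second, it gives the same SINR to streams whose disturbances have different tails.

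### 4.4 CONIC OPTIMIZATION SOLUTION

The first weakness can be removed within conic optimization. We let each stream select a part $\mathbf d_i$ of its interference to be charged at its peak value:

$$\mathcal R(P)=\begin{cases}\max_{\mathbf T,\ \mathbf d_i,\ s\ge0}&s\\ \text{s.t.}&c_i\ge\|\mathbf d_i\|_1+\sqrt s\,\sqrt{\|\mathbf a_i-\mathbf d_i\|^2+1},\quad i=1,\dots,K;\\&\|\mathbf T\|_F^2\le P.\end{cases}\tag{16}$$

Both $c_i$ and $\mathbf a_i$ are real linear functions of $\mathbf T$. For fixed $s$, (16) is therefore a second order cone feasibility problem of polynomial size, and $\mathcal R(P)$ can be found by bisection. Setting $\mathbf d_i=\mathbf 0$ recovers the SINR problem, so $\mathcal R(P)\ge\mathcal S(P)$. Let $\mathcal E_R(P)$ be the worst BER of a solution of (16).

**Theorem 4.** *For every channel and every $P>0$,*

$$2^{-\kappa(\mathcal R(P))}\le\mathcal E(P)\le\mathcal E_R(P)\le e^{-\mathcal R(P)/2}\le\big(16\,\mathcal E(P)\big)^{1/(2\ln2)}.\tag{17}$$

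*If $\mathbf H$ has rank $K$, then $\ln\mathcal E_R(P)/\ln\mathcal E(P)\to1$ as $P\to\infty$.*

*Proof.* Since $\mathbf a_i^T\boldsymbol\beta\le\|\mathbf d_i\|_1+(\mathbf a_i-\mathbf d_i)^T\boldsymbol\beta$, (5) gives $\mathcal E_R(P)\le e^{-\mathcal R(P)/2}$.

For the lower bound, write the square root term as the maximum of $(\mathbf a-\mathbf d)^T\mathbf v+z$ over the ball $\|\mathbf v\|^2+z^2\le s$. The minimax theorem gives

$$\min_{\mathbf d}\Big\{\|\mathbf d\|_1+\sqrt s\sqrt{\|\mathbf a-\mathbf d\|^2+1}\Big\}=\max\big\{\mathbf a^T\mathbf v+z:\ \|\mathbf v\|_\infty\le1,\ \|\mathbf v\|^2+z^2\le s\big\}.$$

Let $s>\mathcal R(P)$. Every precoder of power at most $P$ then has a stream with $c_i<\mathbf a_i^T\mathbf v+z$ for some such $\mathbf v$ and some such $z\ge0$. Thus (10) holds, and the proof of Lemma 3 gives $\mathrm{BER}_i\ge2^{-\kappa(s)}$. Letting $s\downarrow\mathcal R(P)$ proves the first inequality in (17). The last then follows from (7).

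Now let the rank be $K$, so that $\mathcal E(P)\to0$. For a BER optimal precoder put $\mu=\min_i(c_i-\|\mathbf a_i\|_1)$. The worst sign pattern has probability at least $4^{-K}$, so $\mathcal E(P)\ge4^{-K}Q(\mu)$. Hence $\mu\to\infty$. Choosing $\mathbf d_i=\mathbf a_i$ shows that $\mathcal R(P)\ge\mu^2$ once $\mu\ge0$. It follows that $4^{-K}Q(\mu)\le\mathcal E(P)\le\mathcal E_R(P)\le e^{-\mu^2/2}$, which proves the last claim. □

## 5 SPECIAL CASES

More can be said for three classes of channels.

### 5.1 RANK $K-1$ CASE

Consider the real setting. Let $\mathbf H$ have rank $K-1$, and suppose that the null vector $\mathbf u$ of $\mathbf H^T$ has no zero entry. Then the floor is exactly

$$\mathcal E(\infty)=2^{-K}.\tag{18}$$

For the lower bound, scale a null vector $\mathbf x$ of $\mathbf{HT}$ so that $[\mathbf x]_i=\|\mathbf x\|_\infty=1$ for some $i$. By (9), $c_i\le\|\mathbf a_i\|_1$, and so $\mathrm{BER}_i\ge\frac12\cdot2^{-(K-1)}$. This step needs only that the rank is less than $K$.

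For the upper bound, put $\mathbf A=\mathrm{diag}\{1/u_i\}\,\mathbf B_K\,\mathrm{diag}\{\mathrm{sign}\,u_i\}$. Since $\mathbf u^T\mathbf A=\mathbf 0$, we have $\mathbf{HH}^\dagger\mathbf A=\mathbf A$. As in Theorem 1, the BER of large multiples of $\mathbf H^\dagger\mathbf A$ tends to $2^{-K}$.

Up to column signs, this is the precoder of [1, (25)]. It was constructed to attain the SINR ceiling, and (18) shows that it also attains the optimal floor.

### 5.2 SYMMETRIC CASE

Suppose that every power of $\mathbf{HH}^H$ has a constant diagonal. This holds, for example, with equal gains and equal cross correlations. For $\lambda_i=P/K$, the matrices $\mathbf Z$ and $\mathbf Z^2$ then have constant diagonals, say $m$ and $m_2$.

In Lemma 4, $\|\mathbf x_i\|^2-1=m_2/m^2-1$, and the square of the right side of (12) is $(m-m_2)/m^2$. These sum to $1/m-1=\mathcal S(P)$. Lemma 3 gives

$$2^{-\kappa(\mathcal S(P))}\le\mathcal E(P)\le\mathcal E_S(P)\le e^{-\mathcal S(P)/2}.\tag{19}$$

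In these channels the SINR precoder meets the $2\ln2$ guarantee without extra power.

### 5.3 LARGE ISOTROPIC CASE

In large isotropic channels, such as those with independent identically distributed Gaussian entries, no linear precoder can exploit the binary alphabet asymptotically, provided that the SINR is at least $1/2$.

**Theorem 5.** *Consider random channels with $K\to\infty$ whose laws are invariant under left multiplication by unitary matrices (orthogonal matrices in the real setting). Let $P_K>0$ be deterministic, and let $\mathbf Z$ be given by (4) with $\lambda_i=P_K/K$. Suppose that $\mathrm{Tr}\,\mathbf Z/K\to1/(1+\gamma)$ in probability, where $1/2\le\gamma<\infty$. Then, in probability,*

$$\mathcal S(P_K)\to\gamma,\qquad\mathcal E(P_K)\to Q(\sqrt\gamma).$$

*Proof.* Condition on the eigenvalues of $\mathbf Z$, which lie in $[0,1]$. For a fixed unit vector $\mathbf e$, the quantity $\mathbf e^H\mathbf{Ze}$ is distributed as a 2-Lipschitz function of a uniform point on the sphere, with mean $\mathrm{Tr}\,\mathbf Z/K$. Concentration on the sphere, polarization and a union bound show that the largest entry of $\mathbf Z-(\mathrm{Tr}\,\mathbf Z/K)\mathbf I$ in modulus tends to zero in probability. The same holds for $\mathbf Z^2$. By passing to almost surely convergent subsequences, we may treat these limits as deterministic. Put $m=1/(1+\gamma)$.

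For achievability, use the scaled MMSE precoder $\mathbf T=c\,(P_K/K)\mathbf H^H\mathbf Z$ with $c^{-2}=\mathrm{Tr}(\mathbf Z-\mathbf Z^2)/K$. It has power $P_K$, and $\mathbf{HT}=c(\mathbf I-\mathbf Z)$. After division by $c$, the useful amplitude tends to $1-m$ and the interference coefficients tend to zero. The variance of interference plus noise is

$$[\mathbf Z^2]_{i,i}-[\mathbf Z]_{i,i}^2+c^{-2}\to m-m^2.$$

These limits are uniform over the streams. Hence all SINRs tend to $(1-m)/m=\gamma$, and by the central limit theorem all BERs tend to $Q(\sqrt\gamma)$.

For the converse, Lemma 4 and (9) give, for any precoder of power at most $P_K$, a stream with $c_i\le\mathbf a_i^T\mathbf v+z$. Here $\|\mathbf v\|_\infty\to0$ and

$$\|\mathbf v\|^2+z^2=\frac{[\mathbf Z^2]_{i,i}}{[\mathbf Z]_{i,i}^2}-1+\frac{K\,\mathrm{Tr}(\mathbf Z-\mathbf Z^2)}{(\mathrm{Tr}\,\mathbf Z)^2}\to\gamma.$$

For the SINR precoder, the Cauchy–Schwarz inequality now gives $\limsup\mathcal S(P_K)\le\gamma$. For a BER optimal precoder, (10) and Lemma 5 in Appendix B give $\liminf\mathcal E(P_K)\ge\min\{1/4,Q(\sqrt\gamma)\}$. This minimum is $Q(\sqrt\gamma)$, because $Q(\sqrt{1/2})<1/4$. □

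## 6 APPLICATIONS IN OVERLOADED SYSTEMS

Consider $K$ users that share $N<K$ chips or antennas, so that the SINR ceiling is $\gamma=N/(K-N)$. The table compares three error floors, evaluated from the formulas above.

The first is the bound of Theorem 1, which applies to all linear systems. The second is attained by groups of simplex signatures in orthogonal subspaces, with matched filters and no precoder. Their correlation matrix has the blocks $\mathbf B_{\gamma+1}$. The third is the large system floor of a channel with independent identically distributed Gaussian entries under its best precoder. It follows from Theorem 5 by letting $P_K$ grow fast enough.

| $N/K$ | $\gamma$ | Lower bound $2^{-\kappa(\gamma)}$ | Simplex groups $2^{-\gamma-1}$ | Gaussian channel $Q(\sqrt\gamma)$ |
|---|---|---|---|---|
| 3/4 | 3 | $1.2\times10^{-2}$ | $6.3\times10^{-2}$ | $4.2\times10^{-2}$ |
| 7/8 | 7 | $6.3\times10^{-4}$ | $3.9\times10^{-3}$ | $4.1\times10^{-3}$ |
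| 15/16 | 15 | $2.2\times10^{-6}$ | $1.5\times10^{-5}$ | $5.4\times10^{-5}$ |
| 31/32 | 31 | $3.2\times10^{-11}$ | $2.3\times10^{-10}$ | $1.3\times10^{-8}$ |

The last two columns describe systems with the same limiting SINR. As $\gamma$ grows, their floors have the exponents $\gamma\ln2$ and $\gamma/2$. Both ends of the range allowed by (15) therefore occur.

The example in [1, Section 7.3] is a real system with $K=4$ and $N=3$. Its limiting SINR of 3 suggests a BER of 4.2%. By Section 5.1, with BPSK every linear precoder leaves one of its users with a BER of at least 6.25%.

## 7 CONCLUSION AND FUTURE WORK

The SINR of a given precoder says little about how small its BER can be, but the optimal SINR of a channel limits the BER of all precoders. For uncoded BPSK and QPSK at high power, the worst case loss of the SINR design is a factor $K$ in power at full rank. Otherwise it is a factor $2\ln2$ in the floor exponent, up to an additive constant. One extra term in the conic program removes the factor $K$.

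Several questions remain open. Theorem 1 leaves a factor of at most 16 in the lowest floor at a given rank, and we have closed this gap only for rank $K-1$ in the real setting. We have not treated larger constellations, for which the constants may differ. Finally, (11) bounds the average BER as well as the worst, and it would be useful to have a version of Theorem 2 that does the same.

## A PROOF OF LEMMA 2

Put $\varphi(y)=\kappa(y^2)$ for $y\ge0$. Thus $\varphi(y)=k$ exactly when $y=(k-2)/\sqrt k$.

### A.1 A TWO POINT INEQUALITY

Let $k=\varphi(y)$, and let $0<\alpha<y$ with $\alpha^2\le1/k$. Put $y_\pm=(y\pm\alpha)/\sqrt{1-\alpha^2}$. We claim that

$$\tfrac12\,2^{-\varphi(y_-)}+\tfrac12\,2^{-\varphi(y_+)}\ge2^{-\varphi(y)}.\tag{20}$$

Write $y_\pm=u\pm h$, where $h=\alpha/\sqrt{1-\alpha^2}\le1$ and $u=y\sqrt{1+h^2}>h$. Define

$$M=\tfrac12\big(\varphi(u+h)+\varphi(u-h)\big)-\varphi(y),\qquad d=h\varphi'(u).$$

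Differentiating (7) gives

$$\varphi'(t)=t+\frac{t^2+4}{\sqrt{t^2+8}},\qquad\varphi'''(t)=\frac{96}{(t^2+8)^{5/2}}.$$

On $[0,\infty)$, therefore, $\varphi$ and $\varphi'$ are convex and $\varphi''$ is concave. Convexity of $\varphi'$ gives $\varphi(u+h)-\varphi(u-h)\ge2d$. The left side of (20) is thus at least $2^{-\varphi(y)-M}\cosh(d\ln2)$, and it suffices to prove that

$$\frac M{d^2}\le F(d):=\frac{\log_2\cosh(d\ln2)}{d^2}.\tag{21}$$

The function $F$ is decreasing, because $\ln\cosh\sqrt t$ is concave in $t$ and vanishes at zero. We will use the values

$$F(3/2)=\tfrac49\big(\log_29-\tfrac52\big)=0.2977\ldots>\tfrac{19}{64},\qquad F(2)=\tfrac14\log_2\tfrac{17}8=0.2718\ldots>\tfrac{13}{48}.$$

*Step 1: $d\le2$.* Put $\epsilon=1/(k-1)$. From $\alpha^2\le1/k$ we get $h^2\le\epsilon$ and $hu=y\alpha/(1-\alpha^2)\le1-\epsilon$. Since $(u^2+4)^2\le(u^2+8)(u^2+2)$,

$$d\le hu+\sqrt{h^2u^2+2h^2}\le1-\epsilon+\sqrt{1+\epsilon^2}\le2.$$

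*Step 2: a bound on $M$.* Convexity of $\varphi$ and concavity of $\varphi''$ give

$$M\le(u-y)\varphi'(u)+\tfrac12h^2\varphi''(u).$$

Put $q=2h^2/3$. Since $\sqrt{1+h^2}\ge1+h^2/3$ for $h\le1$,

$$u-y=\frac{uh^2}{1+h^2+\sqrt{1+h^2}}\le\frac{uh^2}{2(1+q)}.$$

Let $\nu=1/\varphi(u)\in(0,\frac12]$ and $p=1+2\nu\in(1,2]$. Then

$$u=\frac{1-2\nu}{\sqrt\nu},\qquad\varphi'(u)=\frac2{p\sqrt\nu},\qquad\varphi''(u)=\frac{2(1+6\nu)}{p^3}.$$

Substituting these expressions yields

$$\frac M{d^2}\le\frac{1-4\nu^2}{4(1+q)}+\frac{\nu(1+6\nu)}{4p}=\frac14+\frac{\nu(1-2\nu)}4\left[2-\frac1p-\frac{pq}{\nu(1+q)}\right].\tag{22}$$

The factor in front of the bracket lies in $[0,1/32]$.

*Step 3: the case $d\le3/2$.* The bracket is at most $3/2$, so $M/d^2\le19/64<F(3/2)\le F(d)$.

*Step 4: the case $3/2<d\le2$.* Here $h^2=d^2\nu p^2/4$, so $q\ge q_0:=3\nu p^2/8$. Also $1+q_0\le1+3\nu/2\le p$. Therefore

$$\frac{pq}{\nu(1+q)}\ge\frac{pq_0}{\nu(1+q_0)}\ge\frac{3p^2}8.$$

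By the arithmetic-geometric mean inequality,

$$\frac1{2p}+\frac1{2p}+\frac{3p^2}8\ge3\Big(\frac3{32}\Big)^{1/3}>\frac43.$$

The bracket in (22) is thus at most $2/3$, and $M/d^2\le13/48<F(2)\le F(d)$. This proves (21), and hence (20).

### A.2 THE INDUCTION

We prove (8) by induction on $n$. The case $n=0$ is trivial. After deleting zero weights, changing signs and reordering, we may assume that $a_1\ge\dots\ge a_n>0$. Put $\tau=\mathbf a^T\mathbf v$.

Suppose that $\tau\le a_1$. The event in (8) then holds whenever $\beta_1=1$ and the remaining sum is nonnegative. This has probability at least $1/4$, which suffices because $\kappa\ge2$.

Now let $\tau>a_1$. Since $\kappa$ is increasing, we may replace $\mathbf v$ by the shortest vector in $[-1,1]^n$ with $\mathbf a^T\mathbf v=\tau$. That vector has the form $v_j=\min\{1,\theta a_j\}$ for some $\theta>0$. Put $s=\|\mathbf v\|^2$ and $k=\kappa(s)$.

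If $v_1=1$, conditioning on $\beta_1=1$ and applying the induction hypothesis gives the lower bound $\frac12\,2^{-\kappa(s-1)}$. This suffices, because $\kappa(s)-\kappa(s-1)\ge1$ by (7).

If $v_1<1$, normalize $\|\mathbf a\|=1$. Then $\mathbf v=y\mathbf a$ with $y=\tau=(k-2)/\sqrt k$. Put $\alpha=a_1$. We have $\alpha<y$ and $y\alpha<1$, so $\alpha<1$. Let $\mathbf a'=(a_2,\dots,a_n)^T/\sqrt{1-\alpha^2}$, and define $y_\pm$ as in Section A.1. Conditioning on $\beta_1$ gives

$$\Pr[\mathbf a^T\boldsymbol\beta\ge y]=\tfrac12\Pr[\mathbf a'^T\boldsymbol\beta'\ge y_-]+\tfrac12\Pr[\mathbf a'^T\boldsymbol\beta'\ge y_+].\tag{23}$$

The entries of $y_-\mathbf a'$ lie between zero and $(y\alpha-\alpha^2)/(1-\alpha^2)<1$. By the induction hypothesis, the first probability on the right is at least $2^{-\varphi(y_-)}$. Two cases remain.

- **$\alpha^2>1/k$.** The derivative of $t\mapsto(y-t)/\sqrt{1-t^2}$ has the sign of $yt-1$, which is negative for $t\le\alpha$. Comparing with $t=1/\sqrt k$ gives $0<y_-\le(k-3)/\sqrt{k-1}$. Hence $\varphi(y_-)\le k-1$, and the first term of (23) alone is at least $2^{-k}$.

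- **$\alpha^2\le1/k$.** Then $y\alpha+2\alpha^2\le1$, so the entries of $y_+\mathbf a'$ are at most $(y\alpha+\alpha^2)/(1-\alpha^2)\le1$. The induction hypothesis applies to both terms of (23), and (20) completes the proof. □

## B TEST INPUTS WITH SMALL ENTRIES

**Lemma 5.** *Consider sequences of real vectors $\mathbf a,\mathbf v$ and of numbers $z$ such that $\|\mathbf v\|_\infty\to0$ and $\|\mathbf v\|^2+z^2\to\gamma<\infty$. Then*

$$\liminf\Pr[\mathbf a^T\boldsymbol\beta+g>\mathbf a^T\mathbf v+z]\ge\min\{1/4,\ Q(\sqrt\gamma)\}.$$

*Proof.* Rescale the event to read $\mathbf a^T\boldsymbol\beta+\sigma g>\mathbf a^T\mathbf v+\sigma z$ with $\|\mathbf a\|^2+\sigma^2=1$. We may assume that $a_1\ge a_2\ge\dots\ge0$, padding with zeros. Pass to a subsequence that attains the lower limit and along which each $a_j$ converges to some $\alpha_j$. Put $Y=\sum_j\alpha_j\beta_j$ and $\omega=(1-\sum_j\alpha_j^2)^{1/2}$.

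Let $J\to\infty$ so slowly that $\sum_{j\le J}(a_j-\alpha_j)^2\to0$ and $J\|\mathbf v\|_\infty^2\to0$. The first $J$ terms of $\mathbf a^T\boldsymbol\beta$ converge to $Y$ in mean square. The remaining weights are at most $J^{-1/2}$. By the central limit theorem, $\mathbf a^T\boldsymbol\beta+\sigma g$ therefore converges in law to $Y+\omega g$. The threshold satisfies

$$\mathbf a^T\mathbf v+\sigma z\le\sqrt J\,\|\mathbf v\|_\infty+\Big(\sigma^2+\sum_{j>J}a_j^2\Big)^{1/2}\big(\|\mathbf v\|^2+z^2\big)^{1/2}\to\omega\sqrt\gamma.$$

The lower limit is thus at least $\Pr[Y+\omega g>\omega\sqrt\gamma]$.

If $\omega>0$, this probability is at least $Q(\sqrt\gamma)$, because $Y$ is symmetric and $Q(t-x)+Q(t+x)\ge2Q(t)$ for $t\ge0$. If $\omega=0$, then $\alpha_1>0$ and $\Pr[Y>0]\ge1/4$. □
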